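# Discretizing the dual sphere in vector-valued Chebyshev approximation: Sharp bounds for optimally chosen directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the uniform approximation of continuous functions $f:[-1,1]\to\ell_p^d$ by polynomial curves of degree at most $n$. This is a linear semi-infinite problem whose constraints are indexed by the points of the interval and the directions in the dual sphere. Keeping only $N$ pairs of opposite directions gives a lower bound for the minimal deviation. We determine the worst-case loss when the directions are chosen optimally for the given $f$. For $1<p<\infty$ and all $n,d,N$, the loss factor is

$$1+\min\Big\{\Big(\frac{d}{\log (N+1)}\Big)^{1/\max(p,2)},\ \Big(\frac{\log (n+2)}{\log (N+1)}\Big)^{1/\min(p,2)}\Big\}$$

up to constants depending only on $p$. For $p=2$, fixed $d\ge2$ and unrestricted degree, the relative loss has exact order $N^{-2/(d-1)}$. Thus adapting the mesh to $f$ does not improve the known worst-case rate. For $p=d=2$, adaptation lowers the asymptotic constant in this rate from $1/2$ to $1/3$, and no further.

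**Keywords and phrases:** vector-valued approximation, semi-infinite optimization, discretization, Jung constant, bounded mean oscillation

**Mathematics Subject Classification:** 41A50, 41A65, 42A55, 90C34

## 1 Introduction

Let $I=[-1,1]$, $1<p<\infty$ and $1/p+1/q=1$. We write $|\cdot|_p$ for the $p$-norm on $\mathbb R^d$ or $\mathbb C^d$, and $x\cdot y=\sum x_iy_i$. Let $U_n$ be the space of maps $I\to\mathbb R^d$ whose components are polynomials of degree at most $n$. The approximation problem is

$\mathcal A_p$: For $f\in C(I,\mathbb R^d)$ determine $\ \rho(f)=\min_{u\in U_n}\max_{t\in I}|f(t)-u(t)|_p$.

A finite subset $D$ of the dual sphere $B_q=\{y\in\mathbb R^d:|y|_q=1\}$ defines the seminorm $|x|_D=\max_{y\in D}|y\cdot x|$ and the linear problem

$\mathcal{PL}_p(D)$: Minimize $c$ subject to $u\in U_n$ and $\pm\, y\cdot(f(t)-u(t))\le c$ for all $(t,y)\in I\times D$.

Denote its value by $\rho^D(f)$. Still [15, Section 2] proved, for general linear approximating spaces, that

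$$\rho^D(f)\le\rho(f)\le\frac{\rho^D(f)}{\cos\delta},\qquad \cos\delta=\min_{|x|_p=1}|x|_D. \tag{1}$$

The relative error is therefore at most $\delta^2/2+O(\delta^4)$ in terms of the mesh size $\delta$. The complex case $p=d=2$ goes back to [7], [12], [16].

For a set $D$ fixed in advance, (1) is sharp: take $f=xT_{n+1}$, where $T_k$ is the Chebyshev polynomial. Choosing $D$ is then a question of approximating a ball by polytopes (cf. [2]). This particular $f$, however, is solved exactly by a single well-chosen direction. Lemma 2 of [15] describes a class of problems, including circular error curves, in which one component certifies optimality. In the numerical examples of [15] the two coordinate directions already come close to the Euclidean value. Cutting plane methods such as [14] also adapt the directions to $f$.

To find out how much adaptation can gain, we put

$$\sigma_N(f)=\sup_{|D|\le N}\rho^D(f),\qquad \Gamma_p(n,d,N)=\sup_{f\notin U_n}\frac{\rho(f)}{\sigma_N(f)} .$$

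A lower bound for $\Gamma_p$ applies to the value of every relaxation of the above form that uses at most $N$ directions, however they are found.

We determine $\Gamma_p(n,d,N)$ for all $n,d,N$, up to constants depending only on $p$ (Theorem 1). The Euclidean case reads

$$\Gamma_2(n,d,N)\asymp 1+\sqrt{\frac{\min\{d,\log(n+2)\}}{\log (N+1)}} . \tag{2}$$

For $d\ge\log(n+2)$, a large fixed factor $\Lambda$ is thus guaranteed by $n^{\Theta(1/\Lambda^2)}$ directions, and not by fewer. For $p=2$, fixed $d\ge2$ and unrestricted degree, we also show that the rate given by (1) for an optimal fixed mesh cannot be improved by adaptation. For $d=2$ we find the best asymptotic constant (Theorem 2).

The case $N=1$ has two further interpretations.

First, $\sigma_1(f)$ is the largest error in the scalar approximation of $y\cdot f$, $y\in B_q$. For $p=2$ it is the largest $\ell_\infty$-error of $f$ over all orthonormal coordinate systems. Inequality (12) of [15] compares the $\ell_2$- and $\ell_\infty$-errors with the factor $\sqrt d$. By (2), a rotation depending on $f$ reduces this factor to the order $\sqrt{\min\{d,\log (n+2)\}}$, and this order is optimal.

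Second, by de la Vallée Poussin's theorem, $\sigma_1(f)$ is the largest error of the vector-valued problem on $n+2$ points. Hence $\Gamma_p(n,d,1)$ is a Jung constant for polynomial curves. Jung's theorem [8] states that $\Gamma_2(0,d,1)=\sqrt{2d/(d+1)}$.

For $n=0$ and larger $N$, the question is close to that of core-sets for balls [1]. For general $n$, interpolation at Chebyshev nodes gives the classical estimate $\Gamma_p\le C\log(n+2)$. We know of no earlier sharp bounds when the degree grows.

Our tools come from harmonic analysis. Lemma 2 is a form of Fefferman's inequality, proved by the Brownian motion method (cf. [6]). Lemma 5 is a variant of Paley's inequality [13], whose vector-valued forms are studied in [3]. The examples rest on the difference between weak and strong vector-valued BMO, which is known qualitatively (see [9]).

Section 2 provides the dual description of the problems. Sections 3 and 4 contain the upper bounds and the examples for Theorem 1. Section 5 treats fine discretizations.

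## 2 Dual description of the problems

We substitute $t=\cos\theta$ and write $z=e^{i\theta}$, so that functions on $I$ become even functions on the circle $\mathbb T$. The even part of an approximant is at least as good as the approximant itself. We may therefore let $u$ range over all $\mathbb R^d$-valued trigonometric polynomials of degree at most $n$.

Integrals and $L^r$-norms $\|\cdot\|_r$ refer to normalized Lebesgue measure unless another measure is shown. The *spectrum* of a function or measure is the support of its Fourier coefficients. Let $F_A$ be the Fejér kernel, $\hat F_A(k)=(1-|k|/A)_+$, and let $V_A=2F_{2A}-F_A$. Then $\|V_A\|_1\le3$, and $\hat V_A(k)$ equals $1$ for $|k|\le A$ and $0$ for $|k|\ge2A$.

The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript. Throughout,

$$m=\lceil\log_2(N+1)\rceil,\qquad L=\log(n+2).$$

Call an $\mathbb R^d$-valued measure $M$ on $\mathbb T$ *annihilating* if $\hat M(k)=0$ for $|k|\le n$. By the Hahn–Banach theorem,

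$$\rho(f)=\max\Big\{\int f\cdot dM:\ M\text{ annihilating},\ \int|dM|_q\le1\Big\}, \tag{3}$$

$$\rho^D(f)=\max\Big\{\int f\cdot dM:\ M=\sum_{y\in D}y\,\mu_y\text{ annihilating},\ \sum_{y}\|\mu_y\|\le1\Big\}. \tag{4}$$

The real measures $\mu_y$ need not be annihilating individually.

**Lemma 1** *(a) Suppose $h=\sum_{j\le N/2}y_j\varphi_j$, with $y_j\in\mathbb C^d$ and $\varphi_j\in L^1$, has spectrum in $[1,\infty)$. Then*

$$\Big|\operatorname{Re}\int f\cdot z^nh\Big|\le2\sigma_N(f)\sum_j|y_j|_q\|\varphi_j\|_1 .$$

*(b) $\sigma_N(f)\le N\sigma_1(f)$.*

**Proof:** (a) The density

$$\operatorname{Re}(z^nh)=\sum_j\big(\operatorname{Re}y_j\operatorname{Re}(z^n\varphi_j)-\operatorname{Im}y_j\operatorname{Im}(z^n\varphi_j)\big)$$

is annihilating and uses at most $N$ directions. Apply (4).

(b) Among the bases of $\operatorname{span}D$ contained in $D$, choose one of maximal volume, say $(y_i)$. Every $y\in D$ has coefficients of modulus at most $1$ in this basis. Now take $u\in U_n$ such that each $y_i\cdot u$ is the best approximation of $y_i\cdot f$. □

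Let $P_\zeta$ be the Poisson measure of a point $|\zeta|<1$. For bounded $\Phi:\mathbb T\to\mathbb C^d$ put

$$\operatorname{osc}_D(\Phi)=\sup_{|\zeta|<1}\ \inf_{a\in\mathbb C^d}\int|\Phi-a|_D\,dP_\zeta .$$

**Lemma 2** *Let $n\ge1$, and let $\Phi$ be bounded with real Fourier coefficients. Then the even function $f=\operatorname{Re}(z^n\,V_n*\Phi)$ satisfies $\rho^D(f)\le C\operatorname{osc}_D(\Phi)$.*

**Proof:** Take $M$ extremal in (4), and put $g=V_n*(z^nM)$. Then $\rho^D(f)=\operatorname{Re}\int\Phi\cdot g$. The coefficients of $z^nM$ vanish on $[0,2n]$, so $g$ is a polynomial in $\bar z$ without constant term.

On the complex span of $D$ use the norm $|v|_*=\min\{\sum|c_y|:v=\sum c_yy\}$. Then $|x\cdot v|\le|x|_D|v|_*$ and $\int|g|_*\le3$.

Let $W_t$ be planar Brownian motion started at $0$ and stopped at its exit time $\tau$ from the disc. Put $g^*=\sup_t|g(W_t)|_*$. Since $|g|_*^{1/2}$ is subharmonic, Doob's inequality gives $\mathbb Eg^*\le12$.

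For $k\in\mathbb Z$ let $\tau_k=\tau\wedge\inf\{t:|g(W_t)|_*>2^k\}$ and $\Delta_k=g(W_{\tau_{k+1}})-g(W_{\tau_k})$. Then $g(W_\tau)=\sum_k\Delta_k$. Each $\Delta_k$ has conditional mean zero at time $\tau_k$, vanishes unless $\tau_k<\tau$, and satisfies $|\Delta_k|_*\le3\cdot2^k$.

Extend $\Phi$ harmonically, and note that $\int|\Phi-\Phi(\zeta)|_D\,dP_\zeta\le2\operatorname{osc}_D(\Phi)$. The strong Markov property yields

$$|\mathbb E\,\Phi(W_\tau)\cdot\Delta_k|=|\mathbb E\,(\Phi(W_\tau)-\Phi(W_{\tau_k}))\cdot\Delta_k|\le6\cdot2^k\,\mathbb P(g^*>2^k)\operatorname{osc}_D(\Phi).$$

Finally, $\sum_k2^k\,\mathbb P(g^*>2^k)\le2\,\mathbb Eg^*$. □

## 3 Coarse discretizations: upper bounds

**Theorem 1** *Let $1<p<\infty$, $n\ge0$ and $d,N\ge1$. Put*

$$G=1+\min\big\{(d/m)^{1/\max(p,2)},\ (L/m)^{1/\min(p,2)}\big\}.$$

*Then $c_p\,G\le\Gamma_p(n,d,N)\le C_p\,G$.*

The bound in terms of $d$ follows the usual estimate for the projection constant of $\ell_p^d$, applied to blocks of coordinates.

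**Lemma 3** $\ \Gamma_p(n,d,N)\le C_p(1+d/m)^{1/\max(p,2)}$.

**Proof:** Let $k=\max\{1,\lfloor\log_5N\rfloor\}$ and $\ell=\lceil d/k\rceil\le C(1+d/m)$. The unit sphere of $\ell_q^k$ contains a set $D_0$ of at most $N$ points with $|x|_p\le2|x|_{D_0}$: take a $\frac12$-net, or a single point if $k=1$. For a linear contraction $T:\ell_p^d\to\ell_p^k$, the directions of the nonzero vectors $T^*y$, $y\in D_0$, show that

$$\rho(Tf)\le2\sigma_N(f). \tag{5}$$

Split $f$ into $\ell$ blocks $f_i$ of $k$ components, padding with zeros. Approximating each block separately gives $\rho(f)\le2\ell^{1/p}\sigma_N(f)$. This settles $p\ge2$.

Let $p<2$ and $\varepsilon\in\{\pm1\}^\ell$. By (5) and Hölder's inequality there are polynomial curves $u_\varepsilon$ such that $E_\varepsilon=\sum_i\varepsilon_if_i-u_\varepsilon$ satisfies $|E_\varepsilon|_p\le2\ell^{1/q}\sigma_N(f)$. Average over $\varepsilon$ and set $u_i=\mathbb E\,\varepsilon_iu_\varepsilon$. Then $f_i-u_i=\mathbb E\,\varepsilon_iE_\varepsilon$.

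For scalar $\xi=\xi(\varepsilon)$, the dual form of Khinchin's inequality gives

$$\Big(\sum_i|\mathbb E\,\varepsilon_i\xi|^p\Big)^{1/p}\le\ell^{1/p-1/2}\sqrt q\,(\mathbb E|\xi|^p)^{1/p}.$$

Apply this to the $k$ components of $E_\varepsilon(t)$ and add the $p$-th powers. We obtain $|f-u|_p\le2\sqrt{q\ell}\,\sigma_N(f)$. □

For the bound in terms of $n$ we cut an extremal measure into frequency bands. The next lemma shows that $N$ directions suffice for a band of about $\log N$ octaves, whatever the dimension. In the rest of this section, $L^r$-norms of vector functions are taken with respect to $|\cdot|_q$.

**Lemma 4** *Let $A\ge1$ and $R\ge3$ be integers with $4R^2\le N$. If $h:\mathbb T\to\mathbb C^d$ has spectrum in $[A,2AR]$, then*

$$\Big|\operatorname{Re}\int f\cdot z^nh\Big|\le C\sigma_N(f)\|h\|_1 .$$

**Proof:** Put $\psi=F_A\sum_{j=1}^{2R}z^{jA}$. Its spectrum lies in $[1,3AR)$, and $\hat\psi=1$ on $[A,2AR]$. We have $\|\psi\|_1\le2R$, hence $\|\psi'\|_1\le6AR^2$ by Bernstein's inequality. For $|\theta|\le\pi$,

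$$|\psi(\theta)|\le\frac{|\sin(A\theta/2)|}{A\sin^2(\theta/2)},\qquad\text{so that}\qquad\int|\psi(\theta)|\min\{1,A|\theta|\}\le C. \tag{6}$$

Take $S=AR^2$ equally spaced nodes $\theta_s$, and put $c_s=h(\theta_s)/S$ and $\psi_s=\psi(\cdot-\theta_s)$. The spectra of $h$ and $\psi$ lie in $[0,S)$, so $h=\sum_sc_s\psi_s$. After a suitable rotation of the nodes, $\sum_s|c_s|_q\le\|h\|_1$.

Divide $\mathbb T$ into $A$ equal half-open arcs $J$, and let $J(s)$ be the arc containing $\theta_s$. Under a random rotation of this partition, $\theta_s+\theta$ lies outside $J(s)$ with probability at most $\min\{1,A|\theta|\}$. By (6) we can fix the partition so that

$$\Sigma:=\sum_s|c_s|_q\int_{\mathbb T\setminus J(s)}|\psi_s|\le C\|h\|_1 .$$

Cut each $J$ into $R^2$ equal subarcs. Let $\mathcal E_J$ replace a function by its means on these subarcs, and by $0$ outside $J$. Then

$$\int_J|\psi_s-\mathcal E_J\psi_s|\le\frac{2\pi}S\|\psi'\|_1\le12\pi .$$

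The function $a_J=\sum_{\theta_s\in J}c_s\psi_s$ has spectrum in $[1,\infty)$, and

$$a_J=\mathcal E_Ja_J+\sum_{\theta_s\in J}c_s(\psi_s-\mathcal E_J\psi_s).$$

The right side is a sum of $2R^2$ products of a vector and a scalar function. Apply Lemma 1(a) and sum over $J$:

$$\Big|\operatorname{Re}\int f\cdot z^nh\Big|\le2\sigma_N(f)\Big(\sum_J\int_J|a_J|_q+12\pi\|h\|_1+\Sigma\Big).$$

Since $a_J=h-\sum_{\theta_s\notin J}c_s\psi_s$, the first sum is at most $\|h\|_1+\Sigma$. □

**Lemma 5** *Let $h$ be a $\mathbb C^d$-valued polynomial in $z$ with $h(0)=0$, and let $R\ge4$ be a power of $2$. Put $h_0=V_R*h$ and $h_b=(V_{R^{b+1}}-V_{R^b})*h$ for $b\ge1$. Then, with $r=\max(q,2)$,*

$$\Big(\sum_b\|h_b\|_1^r\Big)^{1/r}\le C_p\|h\|_1 .$$

**Proof:** Assume $\|h\|_1=1$. Let $x$ be the scalar outer function with $|x|^2=|h|_q+1$, and put $v=h/x$. Both are analytic, with $\|x\|_2^2=2$ and $\|v\|_2\le1$.

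For $b\ge1$ let $Q_b^-$ and $Q_b$ be the Fourier projections onto $[0,R^b/2)$ and $[R^b/2,2R^{b+1})$. On $(R^b,2R^{b+1})$ the functions $xv$ and $(Q_bx)v+(Q_b^-x)(Q_bv)$ have the same coefficients. Therefore

$$\|h_b\|_1\le6\big(\|Q_bx\|_2+\sqrt2\,\|Q_bv\|_2\big).$$

The intervals defining the $Q_b$ are unions of dyadic blocks, and those with $b$ of equal parity are disjoint. The dyadic Fourier blocks form an unconditional decomposition of $L^2(\mathbb T,\ell_q)$, by the Littlewood–Paley theorem (see [4]). This space has cotype $r$ (see [10]), that is, $(\sum\|v_b\|^r)^{1/r}\le C_p\,\mathbb E\|\sum\pm v_b\|$. Hence $\sum_b\|Q_bv\|_2^r\le C_p$. The terms with $x$ are covered by Parseval's identity, and $\|h_0\|_1\le3$. □

**Proof of the upper bound in Theorem 1:** In view of Lemma 3, only the bound in terms of $L$ remains. For $n=0$ the choice $u=f(0)$ gives $\rho\le2\sigma_1$, so let $n\ge1$. By Lemma 1(b) we may assume $N\ge64$.

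Convolution with $V_n$ reproduces polynomials of degree $n$. Applying this to each $y\cdot f$ gives $|f-V_n*f|_p\le4\sigma_1(f)$.

Let $M$ be extremal in (3), and put $h=F_n*(z^{-n}M)$. Then $h$ has spectrum in $[1,n)$, $\|h\|_1\le1$, and $V_n*M=2\operatorname{Re}(z^nh)$. Thus

$$\rho(f)\le4\sigma_1(f)+2\operatorname{Re}\int f\cdot z^nh .$$

Let $R$ be the largest power of $2$ with $4R^2\le N$, and write $h=\sum h_b$ as in Lemma 5. At most $C(1+L/m)$ terms are nonzero, and Lemma 4 applies to $h_b$ with $A=R^b$. By Hölder's inequality and Lemma 5,

$$\rho(f)\le C_p(1+L/m)^{1-1/r}\sigma_N(f).$$

Here $1-1/r=1/\min(p,2)$. □

## 4 Coarse discretizations: examples

We now construct functions for which all sets of $N$ directions fail at once. For $\zeta=(1-\eta)e^{i\theta_0}$ with $0<\eta\le1$, let $j_0\ge0$ be the least integer with $2^{j_0}\eta\ge1$. The image of $P_\zeta$ under $z\mapsto z^k$ is $P_{\zeta^k}$. Consequently, for $g\ge0$,

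$$\int g(z^k)\,dP_\zeta\le4\max\Big\{1,\frac1{k\eta}\Big\}\int g,\qquad\int|z^k-\zeta^k|^2dP_\zeta\le2k\eta . \tag{7}$$

Let $\mathcal G_j$ be the $\sigma$-field on $\mathbb T$ generated by $z^{2^j}$. These fields decrease with $j$.

For $p\le2$ a vector of Chebyshev polynomials suffices.

**Lemma 6** *Let $1<p\le2$, and let $K,s\ge1$ be integers with $Ks\le d$ and $s2^K\le n$. Let $f$ have the components*

$$T_{n+\omega2^j},\qquad0\le j<K,\quad\omega=1,3,\dots,2s-1,$$

*completed by zeros. Then*

$$\rho(f)\ge\tfrac12(Ks)^{1/p},\qquad\sigma_N(f)\le C\Theta,\qquad\text{where }\ \Theta=(sm)^{1/p}+\sqrt m\,(Ks)^{1/p-1/2}.$$

**Proof:** The density $f$ is annihilating, $|f|_q\le(Ks)^{1/q}$, and $\int f\cdot f=Ks/2$. So (3) gives the first claim.

Put $\Phi=(z^{\omega2^j})_{j,\omega}$, and let $|D|\le N<2^m$. By Lemma 2 it is enough to show $\operatorname{osc}_D(\Phi)\le C\Theta$. Denote by $\Phi_j$ and $y_j$ the blocks of $\Phi$ and $y\in D$ with fixed $j$, and set $\xi_j=y_j\cdot\Phi_j$. Then

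$$|\xi_j|\le\sqrt s\,|y_j|_2\le s^{1/p}|y_j|_q,\qquad|y|_2\le(Ks)^{1/p-1/2}. \tag{8}$$

Here we ignore the coordinates of $y$ in which $\Phi$ vanishes. Any $m$ blocks together contribute at most $(sm)^{1/p}$ to $|y\cdot\Phi|$.

*Step 1: $\int|\Phi|_D\le C\Theta$.* For each $y\in D$, replace the $m$ blocks with largest $|y_j|_q$ by zero. This costs at most $(sm)^{1/p}$. Afterwards

$$\sqrt s\,|y_j|_2\le\beta:=s^{1/p}m^{-1/q}\qquad\text{for all }j.$$

Since $\omega$ is odd, the $\xi_j$ are martingale differences for $(\mathcal G_j)$ in the order of decreasing $j$. For $i\ge1$, conditioning $|\xi_j|^2$ on $\mathcal G_{j+i}$ keeps only the pairs $\omega\equiv\omega'\pmod{2^i}$. Each residue class contains at most $1+2^{1-i}s$ values of $\omega$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big(|\xi_j|^2\,\big|\,\mathcal G_{j+i}\big)\le|y_j|_2^2+2^{1-i}\beta^2 .$$

Split $[0,K)$ greedily into at most $m$ intervals, on each of which $\sum|y_j|_2^2\le(Ks)^{2/p-1}/m+\beta^2$. For such an interval $[a,b)$ and $a<l\le b$,

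$$\mathbb E\Big(\Big|\sum_{a\le j<l}\xi_j\Big|^2\,\Big|\,\mathcal G_l\Big)\le\gamma^2:=\frac{(Ks)^{2/p-1}}m+3\beta^2 .$$

Also $|\xi_j|\le\gamma$. Under these two conditions the John–Nirenberg inequality for martingales [5] states that

$$\mathbb E\Big(\exp\Big(\frac c\gamma\Big|\sum_{a\le j<b}\xi_j\Big|\Big)\,\Big|\,\mathcal G_b\Big)\le2 .$$

Successive conditioning gives $\mathbb E\exp(c|\sum_j\xi_j|/\gamma)\le2^m$. Sum over $y\in D$ and use Jensen's inequality. This yields $\mathbb E\max_y|\sum_j\xi_j|\le Cm\gamma\le C\Theta$.

*Step 2: Poisson measures.* Fix $\zeta$. The blocks with $j\ge j_0$ form a function of the same type as $\Phi$, evaluated at $z^{2^{j_0}}$. By (7) and Step 1 they contribute at most $C\Theta$.

For $j<j_0$ put $\tau_j=s2^j\eta$ and distinguish three ranges.

- If $\tau_j\le1$, then (7) gives $\int|\Phi_j-\Phi_j(\zeta)|_p\,dP_\zeta\le2s^{1/p}\sqrt{\tau_j}$.
- At most $m$ indices satisfy $1<\tau_j\le2^m$. Together they contribute at most $(sm)^{1/p}$.
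- If $\tau_j>2^m$, then (7) and (8) give $\int|\xi_j|^2dP_\zeta\le4s^{2/p}/\tau_j$ for every $y\in D$. Hence $\int\max_y|\xi_j|\,dP_\zeta\le2s^{1/p}\sqrt{2^m/\tau_j}$.

The first and third ranges give geometric series with sum at most $Cs^{1/p}$. □

For $p>2$ we use truncated lacunary sums. The truncation prevents directions supported on few coordinates from gaining too much.

**Lemma 7** *Let $p\ge2$, $K\ge1$ and $4^{K+2}\le n$. There is an $f\in C(I,\mathbb R^d)$ with*

$$\rho(f)\ge\tfrac16d^{1/p},\qquad\sigma_N(f)\le C\big(m^{1/p}+d^{1/p}\sqrt{pm/K}\big).$$

**Proof:** Put

$$\Omega=\{y:|y|_q\le1,\ |y|_2\le m^{1/p-1/2}\},\qquad\Xi=m^{1/p-1/2}+d^{1/p}\sqrt{p/K}.$$

For a standard Gaussian $K\times d$ matrix $Z$ and a standard Gaussian vector $g\in\mathbb R^d$, Chevet's inequality (see [10]) reads

$$\mathbb E\sup_{y\in\Omega}|Zy|_2\le C\Big(\sqrt K\sup_{y\in\Omega}|y|_2+\mathbb E\sup_{y\in\Omega}g\cdot y\Big).$$

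The last expectation is at most $\mathbb E|g|_p\le\sqrt p\,d^{1/p}$. Averages over signs are at most $\sqrt{\pi/2}$ times Gaussian averages. Hence there are $a_1,\dots,a_d\in\{\pm K^{-1/2}\}^K$ with

$$\Big|\sum_iy_ia_i\Big|_2\le C\Xi\qquad(y\in\Omega). \tag{9}$$

Let $\chi(x)=(x+1)_+-(x-1)_+-1$ be the truncation to $[-1,1]$. Define $\Psi:\mathbb R^K\to\mathbb R^d$ by $\Psi_i(x)=\chi(a_i\cdot x)$. The functions $\varepsilon_j=\operatorname{sgn}\cos2^j\theta$, $0\le j<K$, with $\operatorname{sgn}0=1$, are independent random signs. Set

$$\Phi=\Psi(\varepsilon),\qquad f=\cos n\theta\cdot(V_n*\Phi).$$

*The bound for $\rho$.* Each $\Phi_i$ has mean zero. The inequality $\chi(x)^2\ge x^2-x^4/4$ gives $\|\Phi_i\|_2^2\ge1/4$. The variation of $\Phi_i$ is at most $2^{K+2}$, so $|\hat\Phi_i(k)|\le2^K/|k|$ and $\sum_{|k|>n}|\hat\Phi_i(k)|^2\le1/8$.

Since $\hat f(n+k)=\hat\Phi(k)/2$ for $1\le k\le n$, every $u\in U_n$ satisfies $\|f_i-u_i\|_p^2\ge\|f_i-u_i\|_2^2\ge1/32$. Adding $p$-th powers gives $\rho(f)\ge d^{1/p}/6$.

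*The bound for $\sigma_N$.* As in [11], split $y\in D$ as $y'+y''$, where $y'$ contains the coordinates of modulus greater than $m^{-1/q}$. Then $|y'|_1\le m^{1/p}$ and $y''\in\Omega$. In particular $|y'\cdot\Psi|\le m^{1/p}$.

Up to a constant, $y''\cdot\Psi$ is a signed sum of the four convex functions $\sum_i(y_i'')_\pm(a_i\cdot x\pm1)_+$. The set $\Omega$ is stable under changing the signs of coordinates and replacing coordinates by zero. So (9) shows that each of these functions is $C\Xi$-Lipschitz.

Talagrand's inequality [17] states that a convex $1$-Lipschitz function of independent signs deviates from its mean by more than $\lambda$ with probability at most $Ce^{-c\lambda^2}$. Therefore

$$\mathbb E\max_{y\in D}\big|y''\cdot(\Psi-\mathbb E\Psi)\big|\le C\sqrt m\,\Xi . \tag{10}$$

This remains true if some signs are frozen and the expectations are taken over the others.

Fix $\zeta$. Obtain $\varepsilon'$ from $\varepsilon$ by freezing the signs with $j<j_0$ at their values at $\theta_0$. Let $\nu(\theta)$ be the number of places in which $\varepsilon$ and $\varepsilon'$ differ.

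For $i<j$, the zeros of $\cos2^i\theta$ and $\cos2^j\theta$ are at least $2^{-j}$ apart. So every differing place $j$ other than the first satisfies $|\theta-\theta_0|\ge2^{-j}$. This event has $P_\zeta$-measure at most $C2^j\eta$. Summing over $j<j_0$ gives $\int\nu\,dP_\zeta\le C$.

Now $|y''\cdot(\Psi(\varepsilon)-\Psi(\varepsilon'))|\le C\Xi\sqrt\nu$, and $\Psi(\varepsilon')$ is a function of $z^{2^{j_0}}$. With $a=\int\Psi(\varepsilon')$, formulas (7) and (10) give

$$\int|\Phi-a|_D\,dP_\zeta\le2m^{1/p}+C\sqrt m\,\Xi .$$

Lemma 2 completes the proof. □

**Proof of the lower bound in Theorem 1:** Since $\Gamma_p\ge1$, we may assume $n\ge64$. For $p\ge2$ use Lemma 7 with $K=\lfloor\log_4n\rfloor-2$.

For $p<2$ put $K=\min\{d,\lfloor\log_4n\rfloor\}$ and $s=\min\{K,\lfloor d/K\rfloor\}$. If $K<m$, then $G\le C$ and there is nothing to prove. Otherwise Lemma 6 gives

$$\Gamma_p\ge c\min\{(K/m)^{1/p},\,(Ks/m)^{1/2}\}.$$

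The first term is at least $(d/m)^{1/2}$ if $K=d$, and at least $c(L/m)^{1/p}$ otherwise. The second term is at least $(d/(2m))^{1/2}$ if $s=\lfloor d/K\rfloor$, and at least the first term if $s=K$. □

## 5 Fine discretizations

When $N$ is large compared with $e^d$, Theorem 1 says only that $\Gamma_p$ is bounded. The relevant quantity is then $\Gamma_p-1$. In this section $p=2$, $|\cdot|=|\cdot|_2$, and

$$\Gamma(d,N)=\sup_n\Gamma_2(n,d,N).$$

The degree has to grow with $N$. Indeed, (3) has an extremal measure with at most $(n+1)d+1$ atoms, so $\Gamma_2(n,d,N)=1$ for $N>(n+1)d$.

**Theorem 2** *(a) For $d\ge2$ and $N\ge1$,*

$$c_dN^{-2/(d-1)}\le\Gamma(d,N)-1\le C_dN^{-2/(d-1)} .$$

*(b) Let $\delta=\pi/(2N)$ be the mesh size of the regular $2N$-gon. As $N\to\infty$,*

$$\Gamma(2,N)=1+\tfrac13\delta^2+o(\delta^2).$$

For the lower bounds we prescribe the error vectors on a grid. For each $D$ we then move slack from the points where $D$ is sparse to all other points. The next lemma turns such a correction into an approximation problem on $I$.

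**Lemma 8** *Let $Y$ be an $\mathbb R^d$-valued trigonometric polynomial of degree at most $k$ without zeros, let $\varphi=Y/|Y|$, and let $\vartheta\ge1/2$. Suppose that for every $D$ with $|D|\le N$ there is a $\mathbb C^d$-valued polynomial $H$ in $z$ with $H(0)=0$ and*

$$|H|\le\tfrac12,\qquad|\varphi-\operatorname{Re}(z^kH)|_D\le\vartheta\qquad\text{on }\mathbb T .$$

*Then $\Gamma(d,N)\ge1/\vartheta$.*

**Proof:** Fix $\epsilon>0$. By compactness, finitely many $H$ serve all $D$ if $\vartheta$ is replaced by $\vartheta+\epsilon$. Choose an integer $S>k+\deg H$ for all of them, and put $n_0=S-k-1$.

The polynomial $u_H=\operatorname{Re}(z^{k-S}H)$ has degree at most $n_0$ and satisfies $|u_H|\le1/2$. At $\theta_j=\pi j/S$ it equals $(-1)^j\operatorname{Re}(z^kH)$.

Let $f_0=(-1)^j\lambda_j\varphi$ near $\theta_j$ and $f_0=0$ elsewhere. Here $\lambda_j$ is a continuous bump with $0\le\lambda_j\le1$ and $\lambda_j(\theta_j)=1$. Near $\theta_j$, the difference $f_0-u_H$ is a convex combination of $(-1)^j\varphi-u_H$ and $-u_H$. If the bumps are narrow enough, then $|f_0-u_H|_D\le\vartheta+2\epsilon$ for every $D$ and its $H$.

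It remains to make the function even. Let $b:\mathbb T\to[0,1]$ be continuous, supported in $(0,\pi)$, and equal to $1$ near $\pi/2$. For a large integer $R$ put

$$n=(2n_0+1)R,\qquad f(\theta)=b(\theta)f_0(2R\theta)+b(-\theta)f_0(-2R\theta).$$

Replacing $f_0$ by $u_H$ and $b$ by $F_R*b$ gives an element of $U_n$. Since $F_R*b\to b$ uniformly, $\sigma_N(f)\le\vartheta+3\epsilon$ for large $R$.

On the other hand, consider

$$M=F_R(\theta-\pi/2)\,Y(2R\theta)\sum_{j=0}^{4RS-1}(-1)^j\delta_{\pi j/(2RS)} .$$

Its spectrum lies within distance $2Rk+R-1$ of the odd multiples of $2RS$, so $M$ is annihilating. We have $|f|\le1$ everywhere, and $f\cdot dM=|dM|$ on $\{b=1\}$. The proportion of the mass of $M$ outside this set is $O(1/R)$. By (3), $\rho(f)\ge1-\epsilon$ for large $R$. □

**Proof of Theorem 2(a):** For large $N$ there is a set $D$ with mesh size at most $C_dN^{-1/(d-1)}$, and (1) gives the upper bound. For the remaining $N$ use Lemma 3.

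For the lower bound identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$. For an integer $\ell$ put $k=\ell^{d-2}$ and

$$Y=\big(z^k,\ d^{-1/2}(\cos\ell^i\theta)_{0\le i\le d-3}\big),\qquad\text{so that }\ 1\le|Y|\le\sqrt2 .$$

As $\ell\to\infty$, the point $(\theta,\ell\theta,\dots,\ell^{d-2}\theta)$ becomes uniformly distributed in $\mathbb T^{d-1}$. Hence the distribution of $\varphi=Y/|Y|$ converges weakly to an absolutely continuous measure on the sphere.

Choose $c_d\le1$ so small that, for every $N$, the union of any $2N$ caps of radius $\eta=c_dN^{-1/(d-1)}$ has limit measure below $0.05$. The functions $\min\{1,\operatorname{dist}(\cdot,\pm D)/\eta\}$ are equicontinuous. We can therefore fix $\ell$ such that

$$b_D=\min\{1,\operatorname{dist}(\varphi,\pm D)/\eta\}$$

has mean at least $0.9$ whenever $|D|\le N$.

Let $B$ be analytic in the disc, with $\operatorname{Re}B=b_D$ on $\mathbb T$ and $B(0)$ real. It is continuous on the closed disc because $b_D$ is Lipschitz. The function $g_0=\tan(\frac\pi4-\frac\pi2B)$ satisfies $|g_0|\le1$ and $g_0(0)\le-\tan\frac\pi5<-0.7$. Moreover $\operatorname{Re}g_0\ge0$ where $b_D\le1/2$. A Fejér mean $g$ of $g_0-g_0(0)$ of sufficiently high order thus satisfies

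$$g(0)=0,\qquad|g|\le2,\qquad\operatorname{Re}g\ge\tfrac12\ \text{ where }b_D\le\tfrac12 .$$

Put $\kappa=\eta^2/32$ and $H=\kappa g\,(1,-i,0,\dots,0)$. Then $|H|\le1/2$, and $w=\operatorname{Re}(z^kH)$ equals $(\kappa z^kg,0)\in\mathbb C\times\mathbb R^{d-2}$.

Where $b_D>1/2$, we have

$$|\varphi-w|_D\le1-\eta^2/8+2\kappa=1-2\kappa .$$

Elsewhere $\varphi\cdot w=\kappa\operatorname{Re}g/|Y|\ge\kappa/\sqrt8$, so

$$|\varphi-w|^2\le1-\kappa/\sqrt2+4\kappa^2\le1-\kappa/2 .$$

Lemma 8 applies with $\vartheta=1-\kappa/4$. □

**Proof of Theorem 2(b):** Identify $\mathbb R^2$ with $\mathbb C$. For a set $D$ spanning the plane, let $g_D(\theta)$ be the gauge of $\operatorname{conv}(\pm D)$ at $e^{i\theta}$. On a gap of $\pm D$ with midpoint $\mu$ and length $\alpha$,

$$g_D(\theta)=\frac{\cos(\theta-\mu)}{\cos(\alpha/2)} .$$

If $\alpha_i$ are the gaps modulo $\pi$, so that $\sum\alpha_i=\pi$, then

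$$\int g_D=\frac2\pi\sum_i\tan\frac{\alpha_i}2 . \tag{11}$$

*Upper bound.* Write an extremal measure in (3) as $e^{i\beta}\nu$, where $\beta$ is a real function and $\nu$ is a probability measure. Express $e^{i\beta}$ through the two neighbouring points of $\pm D$. Then (4) gives

$$\rho(f)\le\rho^D(f)\int g_D(\beta)\,d\nu .$$

Average the last integral over all rotations of the regular $2N$-gon. By (11),

$$\Gamma(2,N)\le\frac{\tan\delta}\delta=1+\frac{\delta^2}3+O(\delta^4).$$

*Lower bound.* We apply Lemma 8 with $Y=\varphi=z$ and $k=1$. All estimates below are uniform in $D$, and $N$ is large.

Add $N_1=\lceil N^{5/6}\rceil$ equally spaced pairs of opposite directions to $\pm D$. This only increases $|\cdot|_D$, and all gaps are now at most $\eta=\pi/N_1$. Write $g=g_D$. Then $g$ is $\pi$-periodic and $1\le g\le1+\eta^2$. By (11) and convexity,

$$\hat g(0)\ge1+\frac1{12\pi}\sum_i\alpha_i^3\ge1+\frac{\pi^2}{12(N+N_1)^2}=1+\frac{\delta^2}3+o(\delta^2). \tag{12}$$

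On each gap, $v=(g+ig')z$ equals the vertex $e^{i\mu}/\cos(\alpha/2)$ of the polygon $\{|x|_D\le1\}$. Hence $|v|_D=1$, $|v|\le1+\eta^2$ and $|v-z|\le\eta$. From $\hat v(l+1)=(1-l)\hat g(l)$ we obtain

$$\hat v(1)=\hat g(0),\qquad\hat v(0)=0,\qquad\hat v(-1)=O(\eta^2).$$

Put

$$\vartheta_0=\frac1{(1-N^{-3})\hat g(0)},\qquad v_1=\vartheta_0\,F_{N^3}*v,\qquad a=\hat v_1(-1),\qquad e=a\bar z-\bar az^3,\qquad x=v_1-e .$$

Then $|v_1|_D\le\vartheta_0$ and $\hat v_1(1)=1$. The vector $e=2iz\operatorname{Im}(a\bar z^2)$ is orthogonal to $z$ and has length $O(\eta^2)$. Also $|x|\le1+C\eta^2$ and $|x-z|\le C\eta$.

The function $w=z-x$ has degree at most $N^3$, and its coefficients at $0$ and $\pm1$ vanish. As an $\mathbb R^2$-valued function it therefore equals $\operatorname{Re}(zH)$ for a polynomial $H$ with $H(0)=0$. The $L^1$-bound for the Dirichlet kernel gives $|H|\le C\eta\log N\le1/2$.

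It remains to estimate $|\varphi-w|_D=|x|_D$. Let $y\in\pm D$, and let $C_1$ be a large absolute constant. If $|y-z|>C_1\eta$, then

$$y\cdot x=\tfrac12\big(1+|x|^2-|y-x|^2\big)\le1-\eta^2\le\vartheta_0 .$$

Otherwise

$$y\cdot x=y\cdot v_1-(y-z)\cdot e\le\vartheta_0+O(\eta^3).$$

Since $\eta^3=O(N^{-5/2})$, (12) gives $|x|_D\le1-\delta^2/3+o(\delta^2)$. Lemma 8 completes the proof. □
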